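# Decidable Shapes in the First Order Theory of Diagram Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The commerge problem asks whether the commutativity of some parts of a diagram forces the commutativity of the whole. Mahboubi and Piquerez proved it decidable for acyclic quivers and undecidable in general. We locate the exact boundary, and we extend the decidable side to larger classes of sentences built from commutativity assertions. For a finite quiver $Q$, let $\kappa(Q)$ be the largest number of cycles that a path enters and leaves, with $\kappa(Q)=\infty$ if two cycles meet. For validity in all small categories, the commerge problem over $Q$, with hypotheses given by quiver morphisms, is decidable exactly when $\kappa(Q)$ is finite, and then in polynomial time. The $\forall\exists$ sentences are decidable exactly when $\kappa(Q)=0$. The universal sentences are decidable when $\kappa(Q)\le1$ and undecidable when $\kappa(Q)\ge3$; when $\kappa(Q)=2$, they are undecidable once a suitable arrow is tripled. The results on commerge and on universal sentences also hold for abelian categories.

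**Keywords.** Diagram chasing, quivers, decidability, Presburger arithmetic, abelian categories

## 1 Introduction

A diagram in a category assigns objects to the vertices of a finite directed multigraph, or *quiver*, and morphisms to its arrows. It *commutes* when parallel paths have equal composites. Many steps of a diagram chase deduce one commutativity from others, or produce an arrow that makes some diagram commute. Written proofs leave these steps to the reader, whereas a proof assistant needs an algorithm for them.

Mahboubi and Piquerez [15] express such statements in a many-sorted signature $\mathring\Sigma$. Its sorts are the finite quivers. It has a function symbol $\mathrm{restr}_m$ for the pullback of diagrams along each quiver morphism $m$, and a predicate $\mathrm{commute}$ on each sort. The subsignature $\Sigma$ keeps only acyclic quivers and embeddings. They prove that the commerge problem is decidable over $\Sigma$ and undecidable over $\mathring\Sigma$. A practical procedure for the acyclic case was later given by Guillemet, Mahboubi and Piquerez [8].

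These results leave a wide gap. A cycle appears as soon as a diagram involves an endomorphism or a retraction. Moreover, a commerge statement can neither conclude that an arrow exists nor assume that an arrow is monic. The present article determines how far one can go in both directions.

**Definition 1.** Let $x$ be a variable of sort $Q$. An *atom* is a formula $\mathrm{commute}(\mathrm{restr}_m(x))$, where $m$ is a morphism from a finite quiver to $Q$. An *open formula* is a Boolean combination of atoms. A *block* is a formula
$$\exists_{Q'}\,y,\quad \mathrm{restr}_i(y)\approx x\ \wedge\ \psi(y),$$
where $i\colon Q\hookrightarrow Q'$ is an embedding into any finite quiver and $\psi$ is open. The block is *positive* if $\psi$ uses only $\wedge$ and $\vee$. A sentence $\forall_Q\,x,\ \varphi(x)$ is said to have *shape* $Q$. It is

- a *commerge sentence* if $\varphi$ says that a conjunction of atoms implies $\mathrm{commute}(x)$;
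- *universal* if $\varphi$ is open;
- *coherent* if $\varphi$ is built with $\wedge,\vee$ from open formulas and positive blocks;
- a *$\forall\exists$ sentence* if $\varphi$ is built with $\wedge,\vee$ from open formulas and blocks.

Each class contains the previous one. Equality is used only to say that $y$ extends $x$. Unrestricted equality could glue vertices together, and the shape would then carry no information.

**Definition 2 (Crossing number).** A *component* of $Q$ is a strongly connected component. It is *branching* if it has more arrows than vertices. Any other component is a single vertex without arrows, or a simple oriented cycle, which we just call a *cycle*. A path *crosses* a cycle if it meets it and has neither extremity on it. We set $\kappa(Q)=\infty$ if $Q$ has a branching component. Otherwise, $\kappa(Q)$ is the largest number of cycles crossed by one path.

Acyclic quivers, including the empty one, have $\kappa=0$. A path on $n\ge2$ vertices with a loop added at each vertex has $\kappa=n-2$.

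**Theorem 3.** *Let $Q$ be a finite quiver. Consider the problem of deciding whether a sentence of shape $Q$ holds in all small categories.*

1. *For commerge sentences, it is decidable if and only if $\kappa(Q)<\infty$, and it is then solvable in polynomial time.*
2. *For universal sentences, and for coherent ones, it is decidable if $\kappa(Q)\le1$ and undecidable if $\kappa(Q)\ge3$. If $\kappa(Q)=2$, it is undecidable for a shape obtained from $Q$ by adding two parallel copies of one arrow that lies on no cycle.*
3. *For $\forall\exists$ sentences, it is decidable if and only if $\kappa(Q)=0$.*

*The decision procedures, and the polynomial bound, are uniform in $Q$.*

Each of the three points contains the decidability theorem of [15]. Points 1 and 3 also strengthen its undecidability theorem for morphisms, since they apply to each fixed quiver outside the decidable range. Point 2 does not settle every individual quiver with $\kappa=2$. It does show that $\kappa\le1$ defines the largest decidable class of shapes that is closed under duplicating arrows lying on no cycle.

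Section 2 sets up notations and a few tools. Sections 3, 4 and 5 prove the three points of Theorem 3 in turn. Section 6 treats abelian categories, and Section 7 concludes with related work.

## 2 Preliminaries

### 2.1 Quivers

All quivers are finite. We compose paths and morphisms from left to right. We write $|p|$ for the length of a path $p$, and $1_v$ for the trivial path at $v$. A path is *simple* if it repeats no vertex. A *bipath* is a pair of paths with the same source and the same target.

A path meets a component in at most one contiguous segment. Hence it contains at most one arrow entering that component, and at most one arrow leaving it. If $v$ lies on a cycle, the *turn* at $v$ is the closed path that goes once around this cycle. The closed paths at $v$ are then the powers of the turn.

### 2.2 Diagrams and path relations

Let $\langle Q\rangle$ be the free category on $Q$. A *diagram* over $Q$ is a functor defined on $\langle Q\rangle$. A *path relation* $r$ is a set of bipaths that is an equivalence relation compatible with concatenation. It defines a quotient category $\langle Q\rangle/r$ and a canonical diagram $D_r\colon\langle Q\rangle\to\langle Q\rangle/r$. This diagram commutes exactly when the quotient is *thin*, that is, has no two distinct parallel morphisms.

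We also call bipaths *equations*. The path relation generated by a set $R$ of equations is the equivalence relation generated by the *steps* $(\alpha l\beta,\alpha l'\beta)$, where $(l,l')\in R$ and $\alpha,\beta$ are paths.

**Lemma 4.** *From a quiver $Q$, one can compute in polynomial time a finite set of equations that a diagram over $Q$ satisfies if and only if it commutes.*

*Proof.* Whenever $v$ is reachable from $u$, choose a shortest path $\pi_{uv}$, so that $\pi_{uu}=1_u$. Take the equations $(\pi_{uv}a,\pi_{uw})$ for all such $u,v$ and all arrows $a\colon v\to w$. If $D$ satisfies them, induction on $|p|$ gives $D(p)=D(\pi_{uw})$ for every path $p$ from $u$ to $w$. The converse is clear. ∎

Apply this lemma to the domain of $m$ and take images under $m$. The atom given by $m$ then becomes a finite set of equations in $Q$, which we call *its equations*.

We shall use two special kinds of atoms.

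- Let $(p,q)$ be a bipath with $p$ and $q$ nontrivial. It defines a morphism to $Q$ from two path-quivers glued along their extremities. The resulting atom $[p=q]$ says that $D(p)=D(q)$.
- A nontrivial closed path $c$ defines a morphism to $Q$ from the oriented cycle of length $|c|$. The resulting atom $\mathrm{cyc}(c)$ says that every rotation of $c$ is mapped to an identity. Equivalently, $D(c)$ is an identity and all arrows of $c$ are mapped to isomorphisms.

### 2.3 Many-sorted logic

A small category $\mathcal C$ interprets the sort $Q$ as the set of diagrams over $Q$ in $\mathcal C$. We call a sentence *valid* if it holds in all these interpretations. They are the models considered in [15]; we work with them directly and do not use the axioms given there.

By Lemma 4, each of our sentences translates effectively into the usual first-order language of categories. The valid sentences are therefore recursively enumerable, by the completeness theorem. (The empty category can be checked separately.)

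**Lemma 5.** *Let $Q$ be a quiver.*

1. *Let $D$ be a diagram over $Q$ in $\mathcal C$, and let $F\colon\mathcal C\to\mathcal C'$ be a functor. Atoms and positive blocks that are true at $D$ are true at $F(D)$. If $F$ is faithful, open formulas have the same truth value at $D$ and $F(D)$, and every block true at $D$ is true at $F(D)$.*
2. *A $\forall\exists$ sentence $\forall_Q x,\varphi$ is valid if and only if $\varphi$ holds at $D_r$ for every path relation $r$.*
3. *Let $H$ be a conjunction of atoms, and let $r$ be generated by their equations. Let $\chi$ be a disjunction of atoms and positive blocks. Then $\forall_Q x,\ H\to\chi$ is valid if and only if $\chi$ holds at $D_r$.*

*Proof.* Functors preserve equalities between parallel morphisms, and faithful functors also reflect them. If $D'$ witnesses a block at $D$, then $F(D')$ extends $F(D)$. This proves 1.

For 2, let $D$ be any diagram and let $r$ consist of the bipaths that $D$ identifies. Then $D=F(D_r)$ with $F$ faithful, and 1 applies.

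For 3, the diagram $D_r$ satisfies $H$, and every diagram satisfying $H$ has the form $F(D_r)$. ∎

In particular, a commerge sentence is valid if and only if $\langle Q\rangle/r$ is thin, as observed in [15].

### 2.4 Register machines

A *machine* has states $1,\dots,N-1$, and its *configurations* are the pairs $(i,n)$ with $i$ a state and $n\in\mathbb N$. It has finitely many *rules* $(i,c,d;i',c',d')$, with $c,c'\in\{1,2,3\}$ and $d,d'\in\mathbb N$. Such a rule allows the moves
$$(i,\,cn+d)\longrightarrow(i',\,c'n+d')\qquad(n\in\mathbb N).$$
We require that every configuration have at most one successor. There is an initial configuration $(i_0,1)$, and a final configuration $(i_1,1)$ with no successor. The machine *halts* if the former leads to the latter.

**Lemma 6 (Minsky [17]).** *It is undecidable whether a machine halts.*

*Proof.* Take a two-counter machine that starts with empty counters and empties them before stopping. Store the counters $(a,b)$ as $2^a3^b$. For the counter attached to $p\in\{2,3\}$, an increment becomes $(i,n)\to(i',pn)$. A conditional decrement becomes $(i,pn)\to(i',n)$, together with $(i,pn+d)\to(i'',pn+d)$ for $0<d<p$. ∎

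The set of configurations that lead to $(i_1,1)$ is closed under predecessors and, by determinism, under successors. Hence the machine halts if and only if $(i_0,1)$ and $(i_1,1)$ are connected by moves taken in either direction.

## 3 Decidability of the commerge problem

### 3.1 Quivers without branching components

In this subsection $\kappa(Q)<\infty$, the set $R$ of equations is finite, and $r$ is the path relation it generates. We call a component *thin* if any two parallel paths in it are related by $r$. A component without arrows is always thin.

**Lemma 7.** *Let $Z$ be a cycle of length $n$, and let $R_Z$ consist of the equations of $R$ with both extremities in $Z$. Then $Z$ is thin if and only if both of the following hold:*

1. *for every vertex $v$ of $Z$, some equation of $R_Z$ has one side $1_v$ and the other side nontrivial;*
2. *the integers $(|l|-|l'|)/n$, for $(l,l')\in R_Z$, have greatest common divisor $1$.*

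*Proof.* Steps between paths of $Z$ use only $R_Z$. If 1 fails at $v$, no step changes $1_v$, so $1_v$ is not related to the turn. If the greatest common divisor is $g\ne1$, steps preserve length modulo $gn$, with the same consequence.

Conversely, assume 1 and 2. By 1, every turn has finite order in $\langle Q\rangle/r$, so it is invertible. Each arrow of $Z$ begins a turn and ends a turn, so it is invertible too. All the turns are then conjugate.

If $(l,l')$ is a bipath of $Z$ with $|l|\ge|l'|$, then $l=\xi^kl'$, where $\xi$ is a turn and $k=(|l|-|l'|)/n$. Thus the equation $(l,l')$ says that $\xi^k$ is an identity. By 2, all turns are identities, and $Z$ is thin. ∎

Now let $v$ be reachable from $u$ and lie outside the component $C$ of $u$. For a path $p$ that starts in $C$ and ends outside $C$, let $\varepsilon(p)$ be its arrow leaving $C$. We define an undirected graph $G_{uv}$.

- Its vertices are the arrows leaving $C$ from whose target $v$ is reachable.
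- It has an edge $\{\varepsilon(l),\varepsilon(l')\}$ for each $(l,l')\in R$ whose source is in $C$ and whose target is outside $C$ and reaches $v$.

The next lemma adapts the connectivity test of [8] to quivers with cycles.

**Lemma 8.** *The category $\langle Q\rangle/r$ is thin if and only if all components are thin and all graphs $G_{uv}$ are connected.*

*Proof.* Every vertex of $G_{uv}$ is $\varepsilon(p)$ for some path $p$ from $u$ to $v$. Consider a step $(\alpha l\beta,\alpha l'\beta)$ between two such paths. If $l$ ends in $C$ or starts outside $C$, the step does not change $\varepsilon$. Otherwise it moves $\varepsilon$ along an edge. So the conditions are necessary.

Conversely, we show that any two paths from $u$ to $v$ are related, by induction on the number of components reachable from $u$. We may assume $v\notin C$.

Two such paths with the same value $a$ of $\varepsilon$ can be written $p_1ap_2$ and $q_1aq_2$. The paths $p_1,q_1$ are related because $C$ is thin, and $p_2,q_2$ are related by induction. Thus the class of a path from $u$ to $v$ depends only on its image under $\varepsilon$.

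An edge given by $(l,l')$ yields related paths $\alpha l\beta$ and $\alpha l'\beta$ from $u$ to $v$, whose images are the two ends of that edge. Connectedness of $G_{uv}$ concludes the proof. ∎

**Theorem 9.** *Validity of commerge sentences whose shape satisfies $\kappa<\infty$ is decidable in polynomial time.*

*Proof.* Compute the equations of the hypotheses by Lemma 4. By Lemma 5, it suffices to check the conditions of Lemmas 7 and 8. This takes polynomially many reachability tests and gcd computations. ∎

### 3.2 Branching components

We need a variant of the Adian–Rabin theorem [20] with two generators and positive relators. A word is *positive* if it is nonempty and contains no inverse letter.

**Lemma 10.** *Given positive words $\rho_0,\dots,\rho_m$ in $g,h$, where $\rho_0$ contains both letters, it is undecidable whether the group $\langle g,h\mid\rho_0,\dots,\rho_m\rangle$ is trivial.*

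*Proof.* Fix a finitely presented group $K$ with undecidable word problem, on generators $k_1,\dots,k_n$ that are all nontrivial in $K$. Let $w$ be a word in these generators and their inverses. In the free product of the two factors $K*\langle h\rangle$ and $\langle g\rangle$, set
$$\sigma_j=u_{j,1}\,g^{e_{j,1}}\cdots u_{j,10}\,g^{e_{j,10}}\qquad(0\le j\le n+2),$$
where
$$(u_{j,1},\dots,u_{j,10})=\begin{cases}(h,h,\dots,h)&j=0,\\ (k_j,h,\dots,h)&1\le j\le n,\\ (w,w,\dots,w)&j=n+1,\\ (h,w,\dots,w)&j=n+2.\end{cases}$$
For $j=n+1$, the exponents are $2,3,\dots,10,-53$, whose sum is $1$. All other exponents are pairwise distinct integers greater than $53$. Let $\Gamma$ be the quotient of the free product by the $\sigma_j$.

If $w=1$ in $K$, then $\sigma_{n+1}$ gives $g=1$, next $\sigma_{n+2}$ gives $h=1$, and finally $\sigma_j$ gives $k_j=1$. So $\Gamma$ is trivial.

Suppose $w\ne1$. Each $\sigma_j$ is then cyclically reduced with $20$ syllables. We use small cancellation over free products [14, Corollary V.9.4]: if a symmetrized set of relators satisfies $C'(1/6)$, then each factor embeds in the quotient. Here the symmetrized set consists of the cyclic permutations of the $\sigma_j^{\pm1}$, including those that cut a syllable in two. As its members have at least $20$ syllables, it suffices to show that pieces have at most $3$.

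Two members that begin with a common piece of at least $4$ syllables have the same first three syllables. Their second and third syllables are uncut, and one of these is a power of $g$. This power occurs at only one position in all the cyclic words $\sigma_j^{\pm1}$. The two members are thus permutations of the same cyclic word, starting in the same syllable. Their first syllables agree, so they are equal. Hence $C'(1/6)$ holds, and $\Gamma$ is nontrivial.

It remains to change the presentation. Use $\sigma_1,\dots,\sigma_n$ to eliminate the $k_j$. Keep $\rho_0=\sigma_0$, whose rotations express $g^{-1}$ and $h^{-1}$ as positive words. Substitute these words in the other relators, and discard empty relators. All these operations are effective. ∎

**Theorem 11.** *If $\kappa(Q)=\infty$, validity of commerge sentences of shape $Q$ is undecidable.*

*Proof.* Let $C$ be a branching component and $o$ a vertex of $C$. We build strongly connected subquivers $\{o\}=C_0\subset\dots\subset C_d=C$. To pass from $C_{j-1}$ to $C_j$, add an *ear*: a new arrow starting in $C_{j-1}$, followed by a shortest path back to $C_{j-1}$. An ear adds one more arrow than it adds vertices, so $d\ge2$. Complete the $j$-th ear, using paths of $C_{j-1}$, into a closed path $\gamma_j$ at $o$. We record two facts.

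(a) *Given elements $z_1,\dots,z_d$ of a group, the arrows of $C$ can be labelled so that the product along $\gamma_j$ is $z_j$.* Indeed, the first arrow of the $j$-th ear occurs once in $\gamma_j$ and not in $\gamma_1,\dots,\gamma_{j-1}$. Label all other arrows by $1$, and solve for these $d$ labels successively.

(b) *If $D$ maps the arrows of $C$ to isomorphisms and every $\gamma_j$ to an identity, then $D$ commutes on $C$.* It suffices to find isomorphisms $\theta_v\colon D(o)\to D(v)$ with $\theta_o=\mathrm{id}$ and $\theta_uD(a)=\theta_v$ for all arrows $a\colon u\to v$ of $C$. Given them on $C_{j-1}$, this equation defines them on the interior vertices of the next ear. For the last arrow of the ear, it is equivalent to $D(\gamma_j)=\mathrm{id}$.

Let $\Gamma=\langle g,h\mid\rho_0,\dots,\rho_m\rangle$ be as in Lemma 10. Consider the commerge sentence with the following hypotheses:

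- (H1) $\mathrm{cyc}(\rho_i(\gamma_1,\gamma_2))$ for $0\le i\le m$, and $\mathrm{cyc}(\gamma_j)$ for $3\le j\le d$;
- (H2) each component other than $C$ commutes;
- (H3) $[p=q]$ for all parallel simple paths $p,q$ whose source and target lie in different components.

Suppose $\Gamma$ is trivial and $D$ satisfies these hypotheses. Every arrow of $C$ occurs in some $\gamma_j$, and $\rho_0$ contains both letters. So (H1) makes all arrows of $C$ invertible. The automorphisms $D(\gamma_1),D(\gamma_2)$ generate a quotient of $\Gamma$, hence are identities. By (b) and (H2), $D$ commutes on every component. Every path therefore has the same image as a simple path, and (H3) shows that $D$ commutes.

Suppose $\Gamma$ is nontrivial. Work in the category whose objects are the sets $\Gamma$ and $\varnothing$ and whose morphisms are the partial maps. Send the vertices of $C$ to $\Gamma$ and the other vertices to $\varnothing$. Apply (a) to $(g,h,1,\dots,1)$, and send each arrow of $C$ to right multiplication by its label. Send the other arrows to empty maps.

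Then (H1) holds. So do (H2) and (H3), because there is only one partial map from or to $\varnothing$. One of $\gamma_1,\gamma_2$ is not mapped to the identity, so the diagram does not commute.

The sentence is thus valid if and only if $\Gamma$ is trivial. ∎

Theorems 9 and 11 prove point 1 of Theorem 3. Allowing morphisms is essential in Theorem 11, since a fixed quiver has only finitely many subquivers.

## 4 Universal and coherent sentences

### 4.1 Congruences

We call a relation *Presburger* if it is first-order definable in $(\mathbb N,+)$, whose theory is decidable. We use two classical results. A subset of $\mathbb N^k$ is Presburger if and only if it is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_s$, and the translations are effective [7]. Every congruence on the monoid $\mathbb N^k$ is such a finite union in $\mathbb N^{2k}$ [4].

Let $F$ be a finite set, and let $\mathbb N^d$ act on $X=F\times\mathbb N^d$ by translation. A *congruence* on $X$ is an equivalence relation invariant under this action. The next lemma is essentially known; see [6, Section 4.2] for $X=\mathbb N^d$, with complexity bounds.

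**Lemma 12.** *Every congruence on $X$ is Presburger and is generated by finitely many pairs. Given a Presburger relation on $X$, one can compute a Presburger formula for the congruence it generates.*

*Proof.* Identify $X$ with the elements of $\mathbb N^F\times\mathbb N^d$ whose $F$-coordinates have sum $1$. Extend a congruence $E$ on $X$ by equality where this sum is $0$, and by a single class where it is at least $2$. The result is a monoid congruence, so $E$ is Presburger.

A Presburger relation on $X$ is a finite union of sets
$$L=\Big\{\big(p+\textstyle\sum_j n_ja_j,\ q+\sum_j n_jb_j\big)\ \Big|\ n_j\in\mathbb N\Big\}.$$
The *frame* of $L$ consists of $(p,q)$ and the pairs $(p+a_j,q+b_j)$. A congruence $\sim$ that contains the frame contains $L$. Indeed, if $p\sim q$, $p+a\sim q+b$ and $p+a'\sim q+b'$, then
$$p+a+a'\sim q+b+a'\sim p+b+a'\sim q+b+b'.$$
So a Presburger relation generates the same congruence as finitely many frames. This proves finite generation.

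It also shows that the congruence $E$ generated by a given Presburger relation $S$ is recursively enumerable. Search in parallel through all Presburger relations $S'$ for one that is a congruence, contains $S$, and has its frames in $E$. The first two conditions are decidable and the third is semidecidable. Together they are equivalent to $S'=E$, so the search terminates. ∎

### 4.2 Crossing at most one cycle

Suppose $\kappa(Q)<\infty$, and let $Z(p)$ be the set of cycles met by a path $p$. For $n\in\mathbb N^{Z(p)}$, let $p+n$ be the path obtained by inserting $n_z$ additional turns in each cycle $z\in Z(p)$. We extend vectors by zero when adding them.

A path inside a cycle is determined by its source and its length. Hence every path is uniquely $\sigma+n$ with $\sigma$ simple and $n\in\mathbb N^{Z(\sigma)}$, and
$$(p+n)(q+n')=pq+(n+n').\tag{1}$$
There are finitely many simple paths. In the coordinates $(\sigma,n)$, concatenation is therefore effectively Presburger, by (1).

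**Proposition 13.** *Suppose $\kappa(Q)\le1$. From $Q$ and a finite set $R$ of equations, one can compute a Presburger formula for the path relation $r$ generated by $R$. Consequently, one can decide whether a given open formula or block holds at $D_r$.*

*Proof.* Fix vertices $u,v$. Let $X$ be the set of paths from $u$ to $v$, and let $O$ be the set of cycles containing $u$ or $v$. A path of $X$ meets every cycle of $O$, and at most one other cycle. For a cycle $z\notin O$, let $X_z$ be the set of paths of $X$ that meet $z$. These sets are pairwise disjoint, and $X_z$ has the form $F_z\times\mathbb N^{O\cup\{z\}}$ with $F_z$ finite.

In a step $(\alpha l\beta,\alpha l'\beta)$ on $X$, write $\alpha=\alpha_0+n$ and $\beta=\beta_0+n'$ with $\alpha_0,\beta_0$ simple. By (1), the steps form finitely many families
$$\{(p+w,\ p'+w)\mid w\in\mathbb N^W\},$$
where $p=\alpha_0l\beta_0$, $p'=\alpha_0l'\beta_0$ and $W=Z(\alpha_0)\cup Z(\beta_0)$. We have $O\subseteq W\subseteq Z(p)\cap Z(p')$. So either $W=O\cup\{z\}$ with $z\notin O$, and we call the family *inner*, or $W=O$, and we call it *outer*.

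The inner families attached to $z$ lie in $X_z^2$ and are invariant under $\mathbb N^{O\cup\{z\}}$. The equivalence relation that they generate on $X_z$ is thus a congruence, which Lemma 12 computes. Let $E$ be the union of these congruences and of equality on $X$. It is the equivalence relation generated by all inner steps. It is Presburger and invariant under $\mathbb N^O$.

Let $Y\subseteq X$ consist of the paths with at most $k$ turns in each cycle outside $O$. Choose $k$ so large that all outer families lie in $Y^2$. This is possible because their parameter $w$ only adds turns in cycles of $O$. The set $Y$ has the form $F\times\mathbb N^O$ with $F$ finite. Lemma 12 computes the congruence $G$ on $Y$ generated by the outer families and $E\cap Y^2$. We claim that
$$r\cap X^2=E\ \cup\ (E\circ G\circ E).$$

The right side is contained in the left, because $r\cap Y^2$ is a congruence containing the generators of $G$. Conversely, take a chain of steps with at least one outer step. A run of inner steps between two outer steps has both ends in $Y$, so it gives a pair of $E\cap Y^2$. The part of the chain from the first outer step to the last therefore gives a pair of $G$. The parts before and after give pairs of $E$. This proves the claim, and the first assertion.

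The category $\langle Q\rangle/r$ has finitely many objects, and its equality and composition are now given by Presburger formulas on paths. Atoms are finite conjunctions of equations. A block becomes a finite disjunction over the images of the new vertices, followed by existential quantifiers over paths for the new arrows. So each open formula or block translates into a Presburger sentence. ∎

**Theorem 14.** *Validity of coherent sentences whose shape satisfies $\kappa\le1$ is decidable.*

*Proof.* Put $\varphi$ in conjunctive normal form, treating blocks as indivisible. Each conjunct has the form $H\to\chi$ of Lemma 5(3). Evaluate $\chi$ at $D_r$ by Proposition 13. ∎

### 4.3 Crossing two cycles

**Theorem 15.** *If $\kappa(Q)\ge3$, validity of universal sentences of shape $Q$ is undecidable. If $\kappa(Q)=2$, the same holds after adding to $Q$ two parallel copies of a suitable arrow lying on no cycle.*

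*Proof.* By Theorem 11, we may assume $\kappa(Q)<\infty$. Take a path that crosses $\kappa(Q)$ cycles, and let $Z$ and $Z'$ be the first and the last of them. Let $A$ be its last vertex in $Z$, let $B$ be its first vertex in $Z'$, and let $q$ be its segment from $A$ to $B$.

We choose three distinct paths $q_1,q_2,q_3$ from $A$ to $B$, each with first arrow leaving $Z$ and last arrow entering $Z'$. If $\kappa(Q)\ge3$, then $q$ crosses a cycle, and we obtain $q_c$ by inserting $c$ turns in it. If $\kappa(Q)=2$, we triple the first arrow of $q$ and use its three copies.

Let $\xi$ and $\eta$ be the turns at $A$ and $B$. Let $s$ be an arrow entering $Z$ followed by a simple path in $Z$ to $A$. Let $t$ be a simple path in $Z'$ from $B$ followed by an arrow leaving $Z'$.

A path $s\xi^aq_c\eta^bt$ enters and leaves each of $Z,Z'$ exactly once. Moreover, the parts of $s$ and $t$ inside these cycles are shorter than a turn. Therefore:

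(∗) The path $\xi^{a'}q_{c'}\eta^{b'}$ occurs in $s\xi^aq_c\eta^bt$ if and only if $c'=c$, $a'\le a$ and $b'\le b$. The occurrence is then aligned on the displayed $q_c$. It is preceded by $s$ exactly when $a'=a$, and followed by $t$ exactly when $b'=b$.

Given a machine, let $R$ consist of the following equations, for all $c\in\{1,2,3\}$, all states $i$ and all rules $(i,c,d;i',c',d')$, respectively:
$$\xi^Nq_c=q_c\,\eta^{cN},\tag{E1}$$
$$s\,\xi^iq_c=s\,\xi^iq_1\quad\text{for every }c,\tag{E2}$$
$$\xi^iq_c\,\eta^{Nd+i}\,t=\xi^{i'}q_{c'}\,\eta^{Nd'+i'}\,t.\tag{E3}$$
We say that the path
$$\langle i,c,a,b\rangle=s\,\xi^{Na+i}\,q_c\,\eta^{Nb+i}\,t$$
*represents* the configuration $(i,ca+b)$. Since $0<i<N$, statement (∗) shows that the steps involving such a path are exactly the following, in either direction:

- by (E1), between $\langle i,c,a+1,b\rangle$ and $\langle i,c,a,b+c\rangle$;
- by (E2), between $\langle i,c,0,b\rangle$ and $\langle i,1,0,b\rangle$;
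- by (E3), between $\langle i,c,a,d\rangle$ and $\langle i',c',a,d'\rangle$.

Steps of the first two kinds preserve the represented configuration $(i,n)$, and they connect each of its representatives to $\langle i,1,0,n\rangle$. Steps of the third kind realize exactly the moves of the machine. Thus two representatives are related if and only if their configurations are connected by moves in either direction.

By Lemma 5(3), the universal sentence
$$\forall x,\quad\bigwedge_{(l,l')\in R}[l=l']\ \to\ \big[\langle i_0,1,0,1\rangle=\langle i_1,1,0,1\rangle\big]$$
is valid if and only if the machine halts. ∎

Theorems 14 and 15 prove point 2 of Theorem 3.

## 5 Sentences with one quantifier alternation

### 5.1 Crossing no cycle

For a general $\forall\exists$ sentence, Lemma 5 asks us to examine every quotient of $\langle Q\rangle$. When no cycle is crossed, these quotients can be enumerated.

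**Lemma 16.** *If $\kappa(Q)=0$, every path relation on $Q$ is finitely generated.*

*Proof.* Let $r$ be a path relation and let $u,v$ be vertices. A path from $u$ to $v$ meets exactly the cycles in the set $O$ of cycles containing $u$ or $v$. These paths therefore form a set $F\times\mathbb N^O$ with $F$ finite.

Adding a turn in a cycle of $O$ amounts to composing with the turn at $u$ or at $v$. So every path relation restricts to a congruence on this set. By Lemma 12, the restriction of $r$ is generated by a finite set $R_{uv}$. The union of the $R_{uv}$ generates $r$. ∎

**Theorem 17.** *Validity of $\forall\exists$ sentences whose shape satisfies $\kappa=0$ is decidable.*

*Proof.* Given $\forall_Qx,\varphi$, run two searches in parallel. The first enumerates the valid sentences, as in Section 2.3. The second enumerates the finite sets of equations in $Q$. For the path relation $r$ generated by each of them, it evaluates $\varphi$ at $D_r$ using Proposition 13.

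If the sentence is valid, the first search finds it. Otherwise $\varphi$ fails at some $D_r$ by Lemma 5(2), and the second search finds such an $r$ by Lemma 16. ∎

For an arrow $a$, the formula $\mathrm{Mono}(a)$ is the negation of a block. This block adds a new vertex and two arrows $z,z'$ from it to the source of $a$, and asserts $[za=z'a]\wedge\neg[z=z']$. The formula $\mathrm{Epi}(a)$ is dual.

**Corollary 18.** *For acyclic $Q$, validity of $\forall_Qx,\varphi$ is decidable when $\varphi$ is any Boolean combination of atoms and formulas $\mathrm{Mono}(a)$, $\mathrm{Epi}(a)$.*

*Proof.* Push negations inwards. Negated occurrences of $\mathrm{Mono}$ and $\mathrm{Epi}$ are blocks. For each other occurrence of $\mathrm{Mono}(a)$, add a fresh vertex and arrows $z,z'$ to the shape, and replace the occurrence by $[za=z'a]\to[z=z']$. Treat $\mathrm{Epi}$ dually.

Each replacement is implied by the formula it replaces. Conversely, any diagram over $Q$ extends to one at which all replacements have the same truth values as the originals: use witnesses where an original fails, and identities elsewhere. So validity is unchanged. The new shape is acyclic, and Theorem 17 applies. ∎

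For acyclic shapes, we can also determine the cost of Theorem 17.

**Proposition 19.** *Validity of $\forall\exists$ sentences of acyclic shape is $\mathsf{coNEXPTIME}$-complete. It is already hard for sentences over $\Sigma$.*

*Proof.* An acyclic quiver has at most exponentially many paths. To refute a sentence, guess a path relation $r$ and evaluate $\varphi$ at $D_r$. Each block has at most exponentially many candidate witnesses, and Lemma 4 handles the atoms. This gives the upper bound.

For hardness, we use the following $\mathsf{NEXPTIME}$-complete problem [18, Chapter 20]. The input is a finite set $T$ of tiles, horizontal and vertical compatibility relations on $T$, a tile $\tau_0$, and $n\ge1$ in unary. The question is whether the $2^n\times2^n$ square has a compatible tiling with $\tau_0$ at the origin.

Let $Q$ have vertices $v_0,\dots,v_{2n}$, two arrows $\mathsf 0_j,\mathsf 1_j\colon v_{j-1}\to v_j$ for each $j$, and one arrow $\tau\colon v_0\to v_{2n}$ for each tile. The paths of length $2n$ encode the positions of the square in binary. Let $\Psi$ assert the following:

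- $\mathsf 0_j\neq\mathsf 1_j$ for all $j$, the tile arrows are pairwise distinct, and $\mathsf 0_1\cdots\mathsf 0_{2n}=\tau_0$.
- For all new arrows $f_j,f'_j\colon v_{j-1}\to v_j$, each equal to $\mathsf 0_j$ or $\mathsf 1_j$, the composites $f_1\cdots f_{2n}$ and $f'_1\cdots f'_{2n}$ equal tile arrows. If the second position is the right or upper neighbour of the first, these tiles are compatible in that direction.

The neighbour relations have Boolean formulas of polynomial size. Thus $\Psi$ is the conjunction of an open formula and a negated block, of polynomial size and over $\Sigma$.

A diagram satisfying $\Psi$ defines a tiling. Conversely, given a tiling, identify each path of length $2n$ with its tile. This only affects paths from $v_0$ to $v_{2n}$, and the canonical diagram of the quotient satisfies $\Psi$. Hence $\forall_Qx,\neg\Psi$ is valid if and only if there is no tiling. ∎

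### 5.2 Crossing one cycle

**Theorem 20.** *If $\kappa(Q)\ge1$, validity of $\forall\exists$ sentences of shape $Q$ is undecidable.*

*Proof.* By Theorem 11, we may assume $\kappa(Q)<\infty$. Let $Z$ be a cycle crossed by some path. Let $s$ be an arrow entering $Z$, with target $A$, and let $\xi$ be the turn at $A$. Let $t$ be a simple path in $Z$ from $A$ followed by an arrow leaving $Z$. For a closed path $g$ at $A$, write $P(g)$ for the atom $[sgt=st]$.

Given a machine, encode the configuration $(i,n)$ by the positive integer $Nn+i$. Let $\beta$ be the block that adds a loop $f$ at $A$ and asserts
$$\bigvee_{(i,c,d;i',c',d')}\ P\big(f^{Nc}\xi^{Nd+i}\big)\wedge\neg P\big(f^{Nc'}\xi^{Nd'+i'}\big),$$
where the disjunction ranges over the rules. Consider the $\forall\exists$ sentence
$$\forall_Qx,\quad\neg P(\xi^{N+i_0})\ \vee\ P(\xi^{N+i_1})\ \vee\ \beta .$$

Suppose that the machine halts and that $\beta$ fails at a diagram $D$. Interpret $f$ as $D(\xi)^n$, for each $n\in\mathbb N$. This shows that the configurations whose code $k$ satisfies $P(\xi^k)$ form a set closed under moves. If this set contains the initial configuration, it contains the final one. So the sentence is valid.

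Suppose that the machine does not halt. Let $S$ be the set of codes of configurations reachable from the initial one. Let $r$ be generated by the equations $(s\xi^kt,\,st)$ for $k\in S$.

Each side of such an equation begins by entering $Z$ and ends by leaving it. It can therefore occur in a path $s\xi^jt$ only as the whole path. Consequently, $P(\xi^j)$ holds at $D_r$ exactly when $j\in S\cup\{0\}$.

Every endomorphism of $A$ in $\langle Q\rangle/r$ is a power of $\xi$. Since codes are positive and the reachable configurations are closed under moves, $\beta$ fails at $D_r$. The other two disjuncts fail as well, so the sentence is not valid. ∎

Theorems 17 and 20 prove point 3, and complete the proof of Theorem 3.

## 6 Diagrams over abelian categories

We call a sentence *ab-valid* if it holds in all small abelian categories. For universal sentences, this changes nothing.

**Proposition 21.** *A universal sentence is ab-valid if and only if it is valid. Hence point 1 of Theorem 3, and point 2 for universal sentences, also hold for ab-validity.*

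*Proof.* Let $\mathcal C$ be a small category. Send each object $c$ to the free abelian group on the morphisms with target $c$, and let morphisms act by composition. This functor is faithful, as one sees by evaluating at identities. Its image lies in a small abelian full subcategory of the category of abelian groups. By Lemma 5(1), a counterexample in $\mathcal C$ yields one there. The other direction is clear. ∎

Blocks behave differently, because finite direct sums provide many witnesses. We use Gurevich's theorem [9]: given a finite alphabet $B$, a finite set $R$ of equations between nonempty words, and nonempty words $u,v$, it is undecidable whether some morphism from $B^+$ to a finite semigroup satisfies $R$ and separates $u$ from $v$.

**Theorem 22.** *If $Q$ is empty or is a single vertex without arrows, ab-validity of $\forall\exists$ sentences of shape $Q$ is decidable. For every other $Q$, ab-validity of coherent sentences of shape $Q$ is undecidable.*

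*Proof.* The category $\mathbf 1$ with one morphism is abelian. In the first case, every diagram over $Q$ in an abelian category is the image of the unique diagram in $\mathbf 1$ under a faithful functor. By Lemma 5(1), it suffices to evaluate the sentence in $\mathbf 1$.

In the second case, fix a vertex $o$ and an instance $(B,R,u,v)$ of Gurevich's problem. We define an extension $Q'$ of $Q$ and a closed path $\ell$ at $o$. If $Q$ has another vertex $o'$, add arrows $o\to o'\to o$ and let $\ell$ be their concatenation. Otherwise, let $\ell$ be a loop of $Q$.

Add also a loop $e$ at $o$, a vertex $X$ with one loop for each letter of $B$, and arrows $\iota\colon o\to X$ and $\pi\colon X\to o$. Consider the sentence saying that every diagram over $Q$ extends to a diagram over $Q'$ satisfying
$$\mathrm{cyc}(e)\ \wedge\bigwedge_{(l,l')\in R}[l=l']\ \wedge\ [\iota u\pi=e]\ \wedge\ [\iota v\pi=\ell].$$

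Suppose that a finite semigroup separates $u$ from $v$ while satisfying $R$. Adjoin an identity to get a finite monoid $M$. Given a diagram $D$ in an abelian category, interpret $e$ as the identity, and the two arrows through $o'$, if present, as zero. Send $X$ to $\bigoplus_{m\in M}D(o)$. Let each letter $b$ map the summand $m$ identically to the summand $mb$, and let $\iota$ be the inclusion of the summand $1$. Let $\pi$ be the identity on the summand of $u$, and the image of $\ell$ on all other summands. This is the required extension.

Conversely, suppose the sentence is ab-valid. In the category of the spaces $\mathbb F_2^n$, send $o$ to $\mathbb F_2$, the other vertices of $Q$ to $0$, and all arrows of $Q$ to zero. In any extension, $\ell$ is zero and so differs from the identity. The finite semigroup of endomorphisms of the image of $X$ then satisfies $R$ and separates $u$ from $v$. ∎

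This proof uses a block whose quiver has loops. The next statement shows that undecidability persists within $\Sigma$, and that Corollary 18 has no abelian counterpart. Its proof is a variation on the last reduction of [15, Section 6].

**Proposition 23.** *Ab-validity is undecidable for sentences over $\Sigma$ in which a conjunction of atoms and formulas $\mathrm{Mono}(a)$, $\mathrm{Epi}(a)$ implies an atom.*

*Proof.* Let $M=\langle B\mid R\rangle$ be a finitely presented monoid with undecidable word problem, and let $u,v$ be words. Choose $k\ge2$ bounding the lengths of $u$, $v$ and the words in $R$. Take vertices $v_0,\dots,v_k$ and arrows $b_j\colon v_{j-1}\to v_j$ for $b\in B\sqcup\{e\}$. A word $w$, padded with $e$ to length $k$, defines a path $\bar w$ from $v_0$ to $v_k$.

The hypotheses are $\mathrm{Mono}(e_j)$, $\mathrm{Epi}(e_j)$, the atoms $[b_je_{j+1}=e_jb_{j+1}]$ for $b\in B$, and $[\bar l=\bar l']$ for $(l,l')\in R$. The conclusion is $[\bar u=\bar v]$.

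In an abelian category, the hypotheses make each $E_j=e_1\cdots e_j$ invertible; we set $E_0=\mathrm{id}$. They also make $\lambda(b)=E_{j-1}b_jE_j^{-1}$ independent of $j$. Hence $\bar w=\lambda(w)E_k$, and $\lambda$ satisfies $R$. So the conclusion follows if $u=v$ in $M$.

If $u\neq v$ in $M$, put $\mathbb Z[M]$ at each vertex. Let $e_j$ be the identity and $b_j$ be right multiplication by $b$. This is a counterexample.

Finally, to use only embeddings, replace each atom $[p=q]$ by $[c=q]$, where $c$ is a new arrow parallel to $p$, and add the hypothesis $[p=c]$. ∎

## 7 Conclusion

One invariant of the shape governs three levels of diagrammatic reasoning in small categories. Commerge sentences tolerate any number of disjoint cycles. Universal and coherent sentences tolerate one crossed cycle per path, and $\forall\exists$ sentences tolerate none. In particular, the acyclic signature of [15] supports a decision procedure for all $\forall\exists$ sentences of Definition 1. We leave open which individual quivers with $\kappa=2$ have decidable universal sentences. We also give no complexity bound for Theorems 14 and 17 in the presence of cycles.

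The closest earlier results are those of [15] and [8]. The procedure of [8] handles acyclic quivers with embedded hypotheses, and supplied the idea behind Lemma 8. Describing properties by successive extensions of diagrams goes back to Freyd [5]. For abelian categories, Hutchinson [11] proved that diagram chasing with exactness conditions is unsolvable, while Posur [19] proves diagram lemmas by computing in free abelian categories.

Several of our tools come from other settings. Ganardi et al. [6] use Presburger congruences to decide reachability in bidirected counter systems, and Proposition 13 is in the same spirit. Simulating Minsky machines by word equations is a standard method, surveyed in [12]; Theorem 15 carries it out on a fixed quiver, where the states must be stored in the numbers of turns. Theorem 20 adapts the undecidability of universal Presburger arithmetic with one unary predicate [3, 10]. The pair of searches in Theorem 17 follows McKinsey [16], with Presburger quotients in place of finite ones; Löh [13] uses the finite version for residually finite categories. Finally, conditions on intersecting cycles, and on cycles with both an entrance and an exit, are familiar from the study of growth and chain conditions in monomial algebras [2], and the small-model argument of Proposition 19 is the usual one for the Bernays–Schönfinkel class [1].
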